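# A Short Proof of the Minimal Identification Hierarchy for Kolmogorov Numberings

Claude

*Autonomous unpublished manuscript*

## Abstract

Freivalds and Jain proved that finite identification, co-learning and identification in the limit of minimal programs form a strict hierarchy in every Kolmogorov numbering. We derive all of its separations from one counting lemma about functions with a single nonzero value. The hardest separation, originally proved by a staged diagonalization against all learning machines, becomes a direct consequence of the undecidability of the halting problem. For each Kolmogorov numbering, the argument gives a class whose minimal programs can be learned there with at most one mind change, but cannot be co-learned in any Gödel numbering. We also give short proofs of the two theorems of Freivalds and Jain that compare Gödel and Kolmogorov numberings.

## 1 Introduction

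A learning machine reads the values $f(0), f(1), \ldots$ of a recursive function and tries to determine a program for it. It may be required to name the program at its first attempt (**FIN**), or it may revise its guess finitely often (**Ex**) [Gol67]. It may also work by elimination, erasing every program but one (**CoLearn**) [FKS94]. Demanding the least program for $f$ in a numbering $\psi$ gives the criteria $\mathbf{Min}_\psi\mathbf{FIN}$, $\mathbf{Min}_\psi\mathbf{Ex}$ and $\mathbf{Min}_\psi\mathbf{CoLearn}$. Section 3 contains the definitions.

These criteria depend on $\psi$. Freivalds found Gödel numberings in which only finite classes belong to $\mathbf{Min}_\psi\mathbf{Ex}$ [Fre75], and showed that this cannot happen in a Kolmogorov numbering [Fre91]. The main result of Freivalds and Jain [FJ95, Theorems 1–3] is that, for every Kolmogorov numbering $\psi$,

$$\mathbf{FINITE} \subset \mathbf{Min}_\psi\mathbf{FIN} \subset \mathbf{Min}_\psi\mathbf{CoLearn} \subset \mathbf{Min}_\psi\mathbf{Ex}.$$

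Moreover, the second inclusion has a witness outside **FIN**, and the third has a witness outside $\mathbf{Min}_\eta\mathbf{CoLearn}$ for every Kolmogorov numbering $\eta$. Their proof of the last statement enumerates all learning machines. For each $i$, it runs a staged construction over a system of growing intervals to defeat the first $i$ machines simultaneously.

We prove all three statements with functions of the form $0^{d(j)}\,k\,0^\infty$, where $2^j \le k < 2^{j+1}$. Only the delay $d$ changes: it is $0$ for the first separation, $j$ for the second, and the running time of program $j$ on input $j$ for the third. The third separation rests on the following observation. A co-learner reading the zero function must erase all short programs for other functions within a computable time. A function whose nonzero value arrives later than that has already lost its minimal program. Successful co-learners would therefore bound all halting times.

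No enumeration of machines and no stages are needed. The conclusion also holds for every Gödel numbering $\eta$, whether or not it is a Kolmogorov numbering.

We then reprove Theorems 7 and 8 of [FJ95], which compare the two kinds of numberings. The other results of that paper (Theorems 4–6 and 9) are not treated here.

The counting in Lemma 1 is Freivalds's pigeonhole argument [Fre91], as presented in [FJ95]. The use of the zero function in Theorem 2 is also from [FJ95]. Accumulation points appear as an obstacle to co-learning in suitably chosen numberings in [FGKS94], and coding a halting time as the position of a nonzero value is a standard device. Our contribution is to combine these ideas so that they replace the diagonalization.

Co-learning of minimal programs is studied further in [JKW96, JKLWZ00], and [FJ97] is the journal version of [FJ95]. The full texts of these three papers were not available to us. Our comparisons of proofs therefore refer to [FJ95], which contains the simplest earlier proof known to us, and we claim no priority for the extension to Gödel numberings.

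## 2 Notation

$N$ is the set of natural numbers, and $\subset$ denotes proper inclusion. A *class* is a set of total recursive functions, and **FINITE** is the collection of finite classes. We identify a function with its sequence of values. Thus $f[n] = f(0)\cdots f(n-1)$, the zero function is $0^\infty$, and $0^t k\,0^\infty$ has value $k$ at $t$ and $0$ elsewhere. A partial function *extends* a sequence of length $n$ if it is defined and agrees with that sequence at every $x<n$.

A *numbering* is a sequence $\psi_0, \psi_1, \ldots$ of uniformly partial recursive functions. We write $\mathrm{MinProg}_\psi(f)$ for the least $p$ with $\psi_p = f$.

We call $\psi$ a *Gödel numbering* if, for every numbering $\beta$, there is a total recursive $h$ with $\beta_k = \psi_{h(k)}$ for all $k$. It is a *Kolmogorov numbering* if $h$ can always be chosen with $h(k) \le c\cdot\max(k,1)$, for a positive integer $c$ depending on $\beta$.

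Fix a standard Gödel numbering $\varphi$, and let $\Phi_j(x)$ be the running time of program $j$ on input $x$. The halting set $K = \{j \mid \varphi_j(j) \text{ is defined}\}$ is not recursive [Rog67]. Beyond elementary facts about recursive functions, this is the only result we use without proof.

## 3 Learning Paradigms

A *learning machine* is a total computable map $\mathbf M$ from finite sequences to $N \cup \{?\}$ that never returns to $?$ after producing a number. Its *outputs on $f$* are the numbers among $\mathbf M(f[0]), \mathbf M(f[1]), \ldots$.

We describe machines by what they do while reading $f$. A computation that might diverge is advanced by one step for each value read. When a machine has nothing new to output, it repeats its previous response, initially $?$.

### 3.1 Finite Identification

**Definition 1** $\mathbf M$ **FIN**-*identifies* $f$ if it outputs exactly one number $p$ on $f$, possibly repeatedly, and $\varphi_p = f$.

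### 3.2 Minimal Identification

**Definition 2** Let $\psi$ be a numbering and let $p = \mathrm{MinProg}_\psi(f)$.

(a) $\mathbf M$ $\mathbf{Min}_\psi\mathbf{FIN}$-*identifies* $f$ if its set of outputs on $f$ is $\{p\}$.

(b) $\mathbf M$ $\mathbf{Min}_\psi\mathbf{CoLearn}$-*identifies* $f$ if its set of outputs on $f$ is $N - \{p\}$. In this setting we say that $\mathbf M$ *erases* the numbers it outputs.

(c) $\mathbf M$ $\mathbf{Min}_\psi\mathbf{Ex}$-*identifies* $f$ if $\mathbf M(f[n]) = p$ for all sufficiently large $n$.

The name of a criterion also denotes the collection of classes all of whose members are identified in that sense by a single machine.

**Proposition 1** *For every Gödel numbering $\psi$,*

$$\mathbf{FINITE} \subseteq \mathbf{Min}_\psi\mathbf{FIN} \subseteq \mathbf{Min}_\psi\mathbf{CoLearn} \subseteq \mathbf{Min}_\psi\mathbf{Ex} \quad\text{and}\quad \mathbf{Min}_\psi\mathbf{FIN} \subseteq \mathbf{FIN}.$$

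PROOF. For a finite class, read enough values to distinguish its members and consult a table of their minimal programs. Given a finite learner, wait for its output and erase all other numbers. Given a co-learner, conjecture the least number not yet erased. For the last inclusion, translate the output from $\psi$ into $\varphi$. ∎

## 4 Results

Let $B_j = \{k \mid 2^j \le k < 2^{j+1}\}$. A partial recursive function $d$, the *delay*, determines a numbering $g$ by

$$g_k = 0^{d(j)}\,k\,0^\infty \qquad (k \in B_j,\ j \in \mathrm{dom}(d)).$$

All other $g_k$ are nowhere defined.

**Lemma 1** *Let $\psi$ be a Kolmogorov numbering and $d$ a delay. There are finitely many partial recursive functions $\pi_1, \ldots, \pi_m$ such that, for every $j \in \mathrm{dom}(d)$, some $k \in B_j$ and some $l$ satisfy*

$$\pi_l(k) = \mathrm{MinProg}_\psi(g_k) \ge j. \tag{1}$$

PROOF. Choose $c$ with $\mathrm{MinProg}_\psi(g_k) \le ck$ for all $k \ge 1$. For $k\ge1$, put

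$$L_k = \{p \le ck \mid \psi_p \text{ extends } 0^t k \text{ for some } t\}.$$

These sets are pairwise disjoint and uniformly r.e. If $g_k$ is total, then $\mathrm{MinProg}_\psi(g_k) \in L_k$. For $1 \le l \le m = 4c$, let $\pi_l(k)$ be the $l$-th distinct element enumerated into $L_k$, if there is one.

Fix $j \in \mathrm{dom}(d)$. Of the $2^j$ sets $L_k$ with $k \in B_j$, at most $j \le 2^{j-1}$ contain a number below $j$. At least $2^{j-1}$ sets remain. They are disjoint subsets of $\{p \mid p < c\,2^{j+1}\}$, so one of them has at most $4c$ elements. Its index $k$ satisfies (1) for some $l$. ∎

Given $\psi$ and $d$, define for $1\le l\le m$

$$\mathcal C_l = \{g_k \mid k \in B_j \text{ for some } j \in \mathrm{dom}(d), \text{ and (1) holds}\}.$$

Each $\mathcal C_l$ is in $\mathbf{Min}_\psi\mathbf{FIN}$: wait for the first nonzero value $k$ and output $\pi_l(k)$. If $\mathrm{dom}(d)$ is infinite, then Lemma 1 shows that some $\mathcal C_l$ is infinite. In the next three proofs, $z = \mathrm{MinProg}_\psi(0^\infty)$.

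**Theorem 1** *For every Kolmogorov numbering $\psi$, $\mathbf{Min}_\psi\mathbf{FIN} - \mathbf{FINITE} \ne \emptyset$.*

PROOF. Take $d(j) = 0$ and an infinite $\mathcal C_l$. ∎

**Theorem 2** *For every Kolmogorov numbering $\psi$, $\mathbf{Min}_\psi\mathbf{CoLearn} - \mathbf{FIN} \ne \emptyset$.*

PROOF. Take $d(j) = j$ and an infinite $\mathcal C_l$, and let $\mathcal C = \mathcal C_l \cup \{0^\infty\}$.

The co-learner acts as follows. On seeing $0^{n+1}$, it erases $n$ unless $n = z$. On seeing the first nonzero value $k$, it computes $\pi_l(k)$ and then erases all other numbers. This succeeds on $0^\infty$. It also succeeds on $0^j k\,0^\infty \in \mathcal C_l$, since the initial zeros cause only numbers below $j$ to be erased, and $\pi_l(k) \ge j$.

A machine that **FIN**-identifies $0^\infty$ commits to a program for it on some $0^t$. Being infinite, $\mathcal C_l$ contains a function extending $0^t$, and the machine fails on that function. So $\mathcal C \notin \mathbf{FIN}$. ∎

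**Theorem 3** *For every Kolmogorov numbering $\psi$, there is a class $\mathcal C \in \mathbf{Min}_\psi\mathbf{Ex}$ such that $\mathcal C \notin \mathbf{Min}_\eta\mathbf{CoLearn}$ for every Gödel numbering $\eta$. The $\mathbf{Min}_\psi\mathbf{Ex}$-learner needs at most one mind change.*

PROOF. Take $d(j) = \Phi_j(j)$, so that $\mathrm{dom}(d) = K$. Each class $\mathcal C_l \cup \{0^\infty\}$ is in $\mathbf{Min}_\psi\mathbf{Ex}$: conjecture $z$, and switch to $\pi_l(k)$ if a first nonzero value $k$ appears. We show that one of these $m$ classes is as required.

Suppose not. Then, for each $l$, some machine $\mathbf M_l$ co-learns the minimal programs of $\mathcal C_l \cup \{0^\infty\}$ in some Gödel numbering $\eta^l$. Let $z_l = \mathrm{MinProg}_{\eta^l}(0^\infty)$, and let $h_l$ be a total recursive function with $g_k = \eta^l_{h_l(k)}$ for all $k$.

On $0^\infty$, the machine $\mathbf M_l$ erases every number except $z_l$. So for every $j\in N$ we can compute a number $t_l(j)$ such that, after reading $0^{t_l(j)}$, it has erased every $p \ne z_l$ with $p \le \max\{h_l(k) \mid k \in B_j\}$.

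Let $j \in K$. By Lemma 1, there are $k \in B_j$ and $l$ with $g_k \in \mathcal C_l$. The minimal $\eta^l$-program for $g_k$ is at most $h_l(k)$ and differs from $z_l$. Hence $\mathbf M_l$ erases it while reading $0^{t_l(j)}$. As $\mathbf M_l$ succeeds on $g_k$, the function $g_k$ cannot extend $0^{t_l(j)}$. That is, $d(j) < t_l(j)$. Therefore

$$\Phi_j(j) < \max_{1 \le l \le m} t_l(j) \qquad\text{for all } j \in K.$$

The right side is a total recursive function of $j$. This makes $K$ recursive, a contradiction. ∎

Together with Proposition 1, these theorems give the hierarchy.

**Corollary 1** *For every Kolmogorov numbering $\psi$,*

$$\mathbf{FINITE} \subset \mathbf{Min}_\psi\mathbf{FIN} \subset \mathbf{Min}_\psi\mathbf{CoLearn} \subset \mathbf{Min}_\psi\mathbf{Ex}.$$

*The second and third inclusions have witnesses that lie outside $\mathbf{Min}_\eta\mathbf{FIN}$ and $\mathbf{Min}_\eta\mathbf{CoLearn}$, respectively, for every Gödel numbering $\eta$.*

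We turn to the comparison of Gödel and Kolmogorov numberings, which does not use Lemma 1. The next result is Theorem 7 of [FJ95]. We keep the idea of that proof, but direct indexing replaces its stages and its use of the operator recursion theorem.

**Theorem 4** *There are a Gödel numbering $\psi$ and a class $\mathcal C \in \mathbf{Min}_\psi\mathbf{FIN}$ such that $\mathcal C \notin \mathbf{Min}_\eta\mathbf{CoLearn}$ for every Kolmogorov numbering $\eta$.*

PROOF. Let $f_i = i\,0^\infty$. Define a Gödel numbering by $\psi_{2^l} = \varphi_l$, and $\psi_i = f_i$ when $i$ is not a power of $2$. The class $\mathcal C = \{f_i \mid \mathrm{MinProg}_\psi(f_i) = i\}$ is $\mathbf{Min}_\psi\mathbf{FIN}$-identified by outputting the first value read.

If $i < 2^n$ and $f_i \notin \mathcal C$, then $i$ is a power of $2$, or $f_i = \varphi_l$ for some $l < n$. So there are at most $2n$ such $i$.

Suppose that $\mathbf M$ co-learns the minimal programs of $\mathcal C$ in a Kolmogorov numbering $\eta$. The sets

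$$A_n = \{i < 2^n \mid \mathbf M \text{ erases all of } 0, \ldots, n^3 \text{ on } f_i\}$$

are uniformly r.e. At most $n^3+1$ functions have an $\eta$-program $\le n^3$. Hence, for large $n$, the set $A_n$ has at least $2^n - 2n - (n^3+1) \ge 2n+1$ elements.

For $0 \le r \le 2n$, let $\beta_{n^2+r} = f_i$, where $i$ is the $(r+1)$-st distinct element enumerated into $A_n$. If there is no such element, $\beta_{n^2+r}$ is nowhere defined. This defines a numbering $\beta$. So, for some $c$ and all large $n$, each of these $2n+1$ functions has an $\eta$-program at most $c(n+1)^2 \le n^3$. At least one of them is in $\mathcal C$, and $\mathbf M$ erases its minimal program, a contradiction. ∎

The last result is Theorem 8 of [FJ95]. As in that proof, we reserve extra programs for truncated functions and cancel short programs one at a time. The cancellation is related to the known fact that the functions of finite support cannot be identified by nearly minimal programs (see [Che82]). Here the class is chosen independently of the learners and numberings to be defeated, and a single search suffices.

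**Theorem 5** *There are a Gödel numbering $\psi$ and a class $\mathcal C \in \mathbf{Min}_\psi\mathbf{Ex}$ such that $\mathcal C \notin \mathbf{Min}_\eta\mathbf{Ex}$ for every Kolmogorov numbering $\eta$.*

PROOF. Let $\mu(e)$ be the least $i$ with $\varphi_i(0) = e$, and let $E = \{e \mid \mu(e) \ge e\}$. The set $E$ is infinite, since otherwise the injective function $\mu$ would map $\{0, \ldots, n\}$ into $\{0, \ldots, n-1\}$ for large $n$. The *weight* of a total function $f$ is the number of $x > 0$ with $f(x) \ne 0$. Put

$$\mathcal C = \{f \mid f(0) \in E \text{ and the weight of } f \text{ is at most } f(0)^2\}.$$

*The numbering $\psi$.* Define the truncation $\varphi_i^r$ as follows. Compute $\varphi_i(0), \varphi_i(1), \ldots$ in turn until $r$ nonzero values have appeared at positive arguments. For $r = 0$, stop after $\varphi_i(0)$. If this process ends, $\varphi_i^r$ is the resulting sequence followed by zeros. Otherwise it is nowhere defined.

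Let $\psi$ list, for $i = 0, 1, \ldots$ in turn, the functions $\varphi_i^0, \ldots, \varphi_i^{i^2}, \varphi_i$. This is a Gödel numbering. The set $T$ of positions assigned to total truncations is r.e.

If $f \in \mathcal C$ has weight $r$ and $\varphi_i = f$, then $i \ge f(0)$, so $r \le i^2$. Thus $\varphi_i^r = f$ is listed before $\varphi_i$. It follows that $\mathrm{MinProg}_\psi(f) \in T$.

On input $f[n]$, output the least $p$ enumerated into $T$ within $n$ steps such that $\psi_p$ extends $f[n]$, or $0$ if there is none. All programs in $T$ are total, so this machine is computable and converges to $\mathrm{MinProg}_\psi(f)$ for $f\in\mathcal C$.

*Failure in Kolmogorov numberings.* Suppose that $\mathbf M$ $\mathbf{Min}_\eta\mathbf{Ex}$-identifies $\mathcal C$, where $\eta$ is a Kolmogorov numbering. Define a numbering $q$ as follows. Set $q_e(0) = e$. Given $q_e[x]$ with $x > 0$, let $f = q_e[x]\,0^\infty$. Search by dovetailing for $n \ge x$ such that $p_x = \mathbf M(f[n])$ is a number and $\eta_{p_x}$ extends $q_e[x]\,0$. If the search succeeds, set

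$$q_e(x) = \begin{cases} 1, & \text{if } p_x < e^2;\\ 0, & \text{otherwise.}\end{cases}$$

If $x>0$ and $q_e(x) = 1$, then $x$ is the first argument at which $\eta_{p_x}$ differs from $q_e$. Distinct such $x$ therefore have distinct $p_x < e^2$, so there are at most $e^2$ of them. For $e \in E$, every $f$ considered above is consequently in $\mathcal C$, and every search succeeds. Hence $q_e$ is total and belongs to $\mathcal C$.

Since $\eta$ is a Kolmogorov numbering and $E$ is infinite, some $e \in E$ has $\mathrm{MinProg}_\eta(q_e) < e^2$. For this $e$ and all large $x$, we have $f = q_e$ and $p_x = \mathrm{MinProg}_\eta(q_e)$, so $q_e(x) = 1$. This contradicts the finite weight of $q_e$. ∎
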